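\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vres}{v_{\mathrm{res}}}
\newcommand{\vthr}{v_{\mathrm{thr}}}
\newcommand{\vmax}{v_{\mathrm{top}}}
\newcommand{\wres}{w_{\mathrm{res}}}
\newcommand{\wmax}{w_{\mathrm{top}}}
\newcommand{\wc}{w_{\mathrm{c}}}
\newcommand{\ws}{w_{\mathrm{s}}}
\newcommand{\vs}{v_{\mathrm{s}}}
\newcommand{\sn}{\mathrm{sn}}
\newcommand{\pd}{\mathrm{pd}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{\textbf{Robust chaos at spike-adding transitions}\\ \textbf{in adaptive integrate and fire models}}
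\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider planar adaptive integrate and fire (AIF) models with a convex voltage nonlinearity, a finite threshold and a slow adaptation variable driven by the voltage. The class contains piecewise-linear, quadratic and exponential models. We assume that reset-induced canards climb the repelling branch of the critical manifold, and that their net expansion increases with their length and changes sign. For a small timescale ratio $\eps$ and a reset increment of order $\eps$, we prove that the burst-to-burst return map at the transition from $N$ to $N+1$ spikes converges, after rescaling, to a cusp map. This map has two explicit invariants, an exponent $\gamma\in(0,1)$ and an asymmetry $\rho>0$, and it determines the stability of the $N$- and $(N+1)$-reset cycles at the transition. If $\rho<\rho_*=((1-\gamma)/(1+\gamma))^{1-\gamma}$, their ranges of stability overlap. If $\rho_*<\rho<1$, these ranges are separated by an exponentially narrow gap, and the system is chaotic at \emph{every} parameter value in the gap. There the return map has a uniformly expanding iterate and a unique absolutely continuous invariant probability measure, and the sequence of spike counts has positive entropy. In particular, the gap contains no periodic window.
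\end{abstract}

%---------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%---------------------------------------------------------------

Integrate and fire models replace the action potential of a neuron by a reset. When the membrane potential is coupled to a slow adaptation variable, they can fire in bursts. The best-known planar examples are the piecewise-linear (PWL) model~\cite{KK,CTW}, the quadratic model of Izhikevich~\cite{Iz} and the exponential model of Brette and Gerstner~\cite{BG}. We call all of them \emph{adaptive integrate and fire (AIF) models}. As a parameter varies, the number of spikes per burst changes from $N$ to $N+1$ within a very narrow interval. The basic question about such a \emph{spike-adding transition} is what the neuron does inside this interval.

For smooth square-wave bursters, Terman~\cite{Te} showed that the transition may involve horseshoes, and Carter~\cite{Ca} constructed continuous branches of canard cycles along which spikes are added. The associated bifurcations were studied numerically in~\cite{LCDS}. For AIF models without equilibria, the map between consecutive resets is smooth and unimodal~\cite{TB}. Rubin, Signerska-Rynkowska, Touboul and Vidal~\cite{RSTV1} used this to establish a spike-adding structure and to study topological and metric chaos at the transitions. In~\cite{RSTV2} they showed that a saddle equilibrium creates discontinuities of this map with infinite one-sided slopes.

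Our starting point is the work of Desroches, Kowalczyk and Rodrigues~\cite{DKR}, who found that spike-adding in the PWL model is organised by \emph{reset-induced canards}. For adaptation independent of the voltage, they proved the existence of $N$-reset cycles, and of canard cycles between two and three resets. For adaptation driven by the voltage, they computed two separate branches of cycles, each ending at a maximal canard that grazes the threshold. They left open the stability of the cycles in the canard regime.

In the present work we study the voltage-driven case, for a general convex nonlinearity. We assume that the slow flow climbs the repelling branch of the critical manifold, and that the net expansion of a canard increases with its length and changes sign (hypotheses (H1)--(H3) below). The timescale ratio $\eps$ is small and the reset increment $k$ is of order $\eps$, so that a burst contains of the order of $1/\eps$ spikes. We prove that the rescaled burst-to-burst map at each transition converges to
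\begin{equation}\label{eq:Q}
Q_a(\xi)=\begin{cases} \xi^{\gamma}-a, & \xi>0\quad(N\text{ spikes}),\\ \rho\,|\xi|^{\gamma}-a, & \xi<0\quad(N+1\text{ spikes}),\end{cases}
\end{equation}
where $a$ is the rescaled increment and $\gamma\in(0,1)$ and $\rho>0$ are given by quadratures (Theorem~\ref{th:nf}). It follows that the stable $N$-reset cycle ends in a saddle-node bifurcation, and that the $(N+1)$-reset cycle loses stability in a subcritical period doubling (Theorem~\ref{th:stab}). The order of these two events depends on the position of $\rho$ relative to
\begin{equation}\label{eq:rhostar}
\rho_*=\Big(\frac{1-\gamma}{1+\gamma}\Big)^{1-\gamma}.
\end{equation}
If $\rho<\rho_*$, the two stable cycles coexist. They also coexist when $k$ is bounded and large compared with $\eps$.

Our main result, Theorem~\ref{th:chaos}, concerns $\rho_*<\rho<1$. Then there is a gap in which neither cycle is stable, and we prove that, for small $\eps$, the neuron is chaotic at every point of the gap, up to its exact endpoints. The spike is therefore added through \emph{robust chaos} in the sense of~\cite{BYG}. We know of no earlier result that excludes periodic windows from a chaotic spike-adding transition. The theorem applies to the voltage-driven PWL model of~\cite{DKR}, and to the quadratic and exponential models with suitable thresholds. We do not describe the attractors in the gap when $\rho\ge1$, and voltage-independent adaptation is not covered.

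Several ingredients have precedents. Slow divergence integrals, and the power functions obtained by rescaling near a balanced canard, are familiar from smooth planar systems~\cite{KS,DDR}. Maps with a power singularity are used to construct Lorenz attractors~\cite{Ro,GH}. Robust chaos in the symmetric case $\rho=1$ of~\eqref{eq:Q} was observed numerically in~\cite{CA}. What has to be added here is control of the return map up to the maximal canard, uniformly in $N$, and an expansion estimate that survives at both ends of the gap.

Section~\ref{sec:models} introduces the models and the invariants $\gamma$ and $\rho$. Section~\ref{sec:nf} derives the normal form, and Section~\ref{sec:dyn} deduces the dynamics of the transition. Section~\ref{sec:ex} treats the three standard models. We compare with smooth systems in Section~\ref{sec:comp} and conclude in Section~\ref{sec:conc}.

%---------------------------------------------------------------
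\section{AIF models and their singular limits}
\label{sec:models}
%---------------------------------------------------------------

\subsection{AIF models with voltage-driven adaptation}

We study the system
\begin{equation}\label{eq:model}
v'=f(v)-w+I,\qquad w'=\eps F(v,w),\qquad F(v,w)=v-b-\alpha w,
\end{equation}
where $0<\eps\ll1$ and $\alpha\ge0$, with the reset rule
\begin{equation}\label{eq:reset}
(\vthr,w)\longrightarrow(\vres,w+k),\qquad k>0 .
\end{equation}
Translating $w$ by $I$ only changes $b$, so we set $I=0$. We often call $w$ the \emph{height}. Our first hypothesis is the following.
\begin{itemize}[leftmargin=3em]
\item[(H1)] The function $f$ is convex on $\mathbb R$ and $C^\infty$ away from $0$, with $f(0)=0$ and $vf'(v)>0$ for $v\neq0$. Moreover $0<\vres<\vthr$.
\end{itemize}
Examples are $f(v)=|v|$, $f(v)=v^2$ and $f(v)=\ee^v-1-v$. Put
\[
P=f(v)-w,\qquad \varphi(v)=F(v,f(v)),\qquad Z=w-\eps\alpha v .
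\]
Then $F=\varphi+\alpha P$, and along orbits
\begin{equation}\label{eq:PZ}
v'=P,\qquad P'=(f'(v)-\eps\alpha)P-\eps\varphi(v),\qquad Z'=\eps\varphi(v).
\end{equation}
Where $P\ne0$, an orbit is a graph $w=W(v)$ with
\begin{equation}\label{eq:graph}
\frac{dW}{dv}=\Theta(v,W):=\eps\frac FP=\eps\alpha+\frac{\eps\varphi}{P},\qquad \partial_W\Theta=\frac{\eps\varphi}{P^2}.
\end{equation}
This equation is smooth in $W$ even if $f$ has a corner. By Liouville's formula, a transition map between two vertical lines has derivative
\begin{equation}\label{eq:Liou}
\frac{P_{\rm start}}{P_{\rm end}}\,\exp\int\big(f'(v)-\eps\alpha\big)\,dt .
\end{equation}

\subsection{Fast subsystem}

For $\eps=0$ and $w>0$ there are two equilibria $v_-(w)<0<v_+(w)$, the solutions of $f(v)=w$. They form the attracting and the repelling branch of the critical manifold. For $w<\wres:=f(\vres)$, the reset creates a spiking cycle. When $\eps>0$, one turn near this cycle raises $w$ by $k+\eps D(w)+O(\eps^2)$, locally uniformly in $w<\wres$, where
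\[
D(w)=\int_{\vres}^{\vthr}\frac{F(v,w)}{f(v)-w}\,dv .
\]
For $\wres<w<f(\vthr)$ the integrand has a simple pole at $v_+(w)$, and $D(w)$ will denote the Cauchy principal value.

\subsection{Slow subsystem and the balanced canard}

On the critical manifold, the slow flow is $\dot w=\varphi(v_\pm(w))$. We assume:
\begin{itemize}[leftmargin=3em]
\item[(H2)] $\varphi(0)<0<\varphi(\vres)$ and $\varphi(\vthr)\ne0$.
\end{itemize}
The function $\varphi$ is concave. It therefore has exactly one zero $v_0$ in $(0,\vres)$, and it is negative for $v<v_0$. Note also that $b>0$ and that
\begin{equation}\label{eq:Fpos}
F\ge\varphi(\vres)>0\qquad\text{for } v\ge\vres,\ w\le\wres .
\end{equation}
A canard that starts on the reset line moves up the repelling branch. Its longest possible course ends at a point $(\vmax,\wmax)$, with $\wmax=f(\vmax)$, in one of two ways.
\begin{itemize}
\item In the \emph{grazing case}, $\varphi(\vthr)>0$, and we put $\vmax=\vthr$.
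\item In the \emph{saddle case}, $\varphi(\vthr)<0$, and $\vmax$ is the zero of $\varphi$ in $(\vres,\vthr)$. The point $(\vmax,\wmax)$ is then a hyperbolic saddle, since its Jacobian determinant is $\eps\varphi'(\vmax)<0$.
\end{itemize}
Define the positive rates and the slow divergence integrals
\[
\lambda_\pm(w)=\frac{f'(v_\pm(w))}{\varphi(v_\pm(w))},\qquad
\cE(w)=\int_{\wres}^w\lambda_+ ,\qquad \cC(w)=\int_0^w\lambda_- ,
\]
where $\lambda_+$ is considered on $[\wres,\wmax)$. Here $\cE(w)$ measures the expansion along a canard that reaches height $w$, and $\cC(w)$ measures the contraction during the descent that follows. Our last hypothesis is:
\begin{itemize}[leftmargin=3em]
\item[(H3)] $\lambda_-<\lambda_+$ on $[\wres,\wmax)$, and $\cE(\wmax)>\cC(\wmax)$.
\end{itemize}
The first inequality is automatic for the three standard nonlinearities (Section~\ref{sec:ex}). The second is automatic in the saddle case, where $\cE(\wmax)=+\infty$.

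\begin{definition}\label{def:inv}
The \emph{balanced height} is the unique $w_*\in(\wres,\wmax)$ with $\cE(w_*)=\cC(w_*)$. For $\kappa\ge0$ we set
\begin{equation}\label{eq:inv}
\gamma=\frac{\lambda_-(w_*)}{\lambda_+(w_*)}\in(0,1),\qquad
\rho(\kappa)=\exp\big(-\lambda_-(w_*)\,[\kappa+D(w_*)]\big),
\end{equation}
and we put $\rho(\infty)=0$.
\end{definition}

Hypotheses (H1)--(H3) are in force throughout Sections~\ref{sec:nf} and~\ref{sec:dyn}.

%---------------------------------------------------------------
\section{A normal form for spike-adding in system~\eqref{eq:model}--\eqref{eq:reset}}
\label{sec:nf}
%---------------------------------------------------------------

\subsection{Setup}

The letters $c$ and $K$ denote positive constants that do not depend on $\eps$ or $N$ and may change from line to line. Fix an upper bound $k_{\max}$ for $k$, and put
\[
\bar w=f(\vthr)+k_{\max}+2,\qquad u=\tfrac12(v_0+\vres),\qquad \ws=f(v_0),\qquad \vs=v_-(\ws).
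\]
We use two reference orbits. The first, $\Gamma_-$, is the forward orbit of $(v_-(\bar w),\bar w)$. The second, $\Gamma_+$, is the \emph{maximal canard}. In the grazing case it is the backward orbit of $(\vmax,\wmax)$. In the saddle case it is the stable separatrix that reaches the saddle from the left.

\begin{proposition}\label{pr:ref}
The following hold for small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_+$ is a graph over $[u,\vmax)$ on which $0<P\le K\eps$, with $P\ge c\eps$ over compact subintervals. It meets the reset line at a height $\wc$ with $c\eps\le\wres-\wc\le K\eps$.
\item Up to the threshold, $\Gamma_-$ is a graph $w=W_-(v)$, and $W_-(v)\to f(\min(v,0))$ uniformly. On it, $P\ge c\eps$ after the first unit of time, $P\le K\eps$ over compact subsets of $\{v<0\}$, and $P\ge c$ for $v\ge v_0/2$.
\item If $x<0$, the orbit of $(\vres,\wc+x)$ reaches the threshold. If $0<x<\wres-\wc$, it comes back to the reset line without firing. In both cases it stays in $\{v\ge\vres\}$ until then, and it arrives transversally, at a height $H(x)\le\wmax+o(1)$.
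\end{enumerate}
\end{proposition}

\begin{proof}
(i) In reversed time, $\dot P=-(f'-\eps\alpha)P+\eps\varphi$. On $[u,\vmax)$ we have $f'\ge c$ and $\varphi>0$. Hence, for large $K$, a backward orbit can leave the strip $\{0<P<K\eps,\ u\le v<\vmax\}$ only through $v=u$. The orbit $\Gamma_+$ enters this strip, which contains no equilibrium, so it does reach $v=u$. Since $|v'|\le K\eps$, each point over a compact subinterval is preceded by a unit of reversed time during which $\dot P\ge-KP+c\eps$. This gives the lower bound.

(ii) Initially $P=0$. While $P\ge0$, we have $P'\ge-KP+c\eps$ for $v\le v_0/2$, and $P'\le-cP+K\eps$ for $v\le-\eta$, for any fixed $\eta>0$. This gives the first two bounds in these ranges. In particular $W_-(0)<0$. Since $Z$ decreases for $v<v_0$, we get $P\ge f(v_0/2)-O(\eps)$ at $v=v_0/2$. From there on $\Theta=O(\eps)$ and $P\ge c$.

For $v\le-\eta$ we have $W_-=f+O(\eps)$. For $v\ge-\eta$, the preceding remarks give $W_-\le f(-\eta)+O(\eps)$. Also $W_-\ge-\eta-O(\eps)$, because $\Theta=O(\eps)$ wherever $W\le-\eta$. Uniform convergence follows.

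(iii) Let $x<0$. The orbit lies below $\Gamma_+$, so $P>0$. It cannot tend to the saddle, so it reaches $v=\vmax$ at a height less than $\wmax$. This settles the grazing case. In the saddle case, $\varphi<0$ for $v>\vmax$. By~\eqref{eq:PZ}, $P$ increases there, and $\Theta\le\eps\alpha$. The claim follows.

Let $x>0$. The orbit lies above $\Gamma_+$. It cannot reach $v=\vmax$, since it would have $P<0$ there, and it cannot tend to the saddle. Hence $P$ becomes negative. From then on $P'<0$ by~\eqref{eq:PZ}, so the orbit returns transversally to $v=\vres$. If it reaches the height $\wmax+\eta$, then $P\le-\eta$ afterwards and its height changes by only $O(\eps)$ more.
\end{proof}

Thus $\wc$ separates the resets that prolong a burst from those that end it. Follow $\Gamma_-$ through its resets, and let $w_1(k),w_2(k),\dots$ be the heights just after them, up to the first index $n(k)$ for which $w_{n(k)}\ge\wc$. Each $w_j$ is continuous and strictly increasing in $k$. By~\eqref{eq:graph} and~\eqref{eq:Fpos}, if $w_{j+1}\le\wc$ then the height increases along the spike from $w_j$ to $w_{j+1}$, and
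\begin{equation}\label{eq:step}
w_{j+1}-w_j\ge c\eps .
\end{equation}

\begin{definition}
The \emph{$N$th spike-adding value} $k_N$ is the unique $k$, if it exists, for which $n(k)=N$ and $w_N(k)=\wc$. As in~\cite{DKR}, an \emph{$N$-reset cycle} is a periodic orbit with $N$ resets per period. We call it \emph{stable} if its multiplier is defined and lies in $(-1,1)$.
\end{definition}

\begin{proposition}\label{pr:count}
For $0<\kappa_1<\kappa_2$, the number of spike-adding values in $(\eps\kappa_1,\eps\kappa_2]$ is
\[
\frac{\mathcal N(\kappa_1)-\mathcal N(\kappa_2)+o(1)}{\eps},\qquad\text{where}\quad \mathcal N(\kappa)=\int_0^{\wres}\frac{dw}{\kappa+D(w)} .
\]
\end{proposition}

\begin{proof}
The set $\{k>0:n(k)>N\}$ is an open initial interval. At its right endpoint, \eqref{eq:step} and continuity give $w_{N-1}<w_N=\wc$, so this endpoint is $k_N$. The number in question is therefore $n(\eps\kappa_1)-n(\eps\kappa_2)$.

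Let $k=\eps\kappa$. Then $w_1\to0$. Below the height $\wres-\eta$ we have $w_{j+1}-w_j=\eps(\kappa+D(w_j))+O(\eps^2)$. By~\eqref{eq:step}, at most $K\eta/\eps+2$ resets lie above that height. Comparing with a Riemann sum and letting $\eta\to0$ gives $\eps\, n(\eps\kappa)\to\mathcal N(\kappa)$.
\end{proof}

From now on, limits are taken along an arbitrary sequence of pairs $(\eps,N)$ such that
\begin{equation}\label{eq:seq}
\eps\to0,\qquad k_N\le k_{\max}/2,\qquad k_N/\eps\to\kappa\in(0,\infty],
\end{equation}
and ``for small $\eps$'' means for all late terms of the sequence. We write $\rho=\rho(\kappa)$.

\subsection{Analysis of the canard and burst phases}

\subsubsection{Leaving and joining the slow manifolds}

For $w\in(\wres,\wmax)$, follow the points $(\vres,w)$ and $(\vthr,w)$ backwards until they meet the reset line. Denote the arrival heights by $\wc+X_+(w)$ and $\wc-X_-(w)$, respectively. Thus $X_\pm>0$ and $H(\pm X_\pm(w))=w$.

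For $w\in(\wres,\bar w)$, the forward orbit of $(\vres,w)$ jumps to the attracting branch and descends along it. Let $Y(w)>0$ be its height above $\Gamma_-$ when it crosses $v=\vs$ from left to right.

\begin{proposition}\label{pr:XY}
Locally uniformly in $w$, the functions $X_\pm$ and $Y$ are defined for small $\eps$, and
\begin{equation}\label{eq:XY1}
\eps\log X_\pm(w)\to-\cE(w),\qquad \eps\log Y(w)\to\cC(\ws)-\cC(w),\qquad \log\frac{X_-(w)}{X_+(w)}\to\lambda_+(w)D(w).
\end{equation}
Moreover, with all derivatives in $\tau$ and on compact sets,
\begin{equation}\label{eq:XY2}
\log\frac{X_\pm(w+\eps\tau)}{X_\pm(w)}\to-\lambda_+(w)\tau,\qquad
\log\frac{Y(w+\eps\tau)}{Y(w)}\to-\lambda_-(w)\tau .
\end{equation}
The statements on $Y$ also hold for orbits starting at $(u,w)$ with $w\in(f(u),\bar w)$.
\end{proposition}

\begin{proof}
In each case, in the appropriate direction of time, the orbit starts at a point $(v_{\rm in},w)$, follows a fast fibre to $\bar v=v_\pm(w)$, and then descends along $\Gamma_\pm$. Let $\lambda=\lambda_\pm$ accordingly. By Proposition~\ref{pr:ref}, the relevant part of the reference orbit is a graph $v=h(W)=v_\pm(W)+O(\eps)$. Put $y=v-h(W)$. In a tube $|y|\le2\delta$ with $\delta$ small, $F$ does not vanish, and the equation $\eps\,dv/dW=P/F$ gives
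\begin{equation}\label{eq:tube}
\eps\frac{d\log|y|}{dW}=\lambda_\eps(W)+y\,q_\eps(y,W),\qquad \lambda_\eps=\lambda+O(\eps).
\end{equation}
Here $q_\eps$ and its $y$-derivatives are bounded. The right-hand side is at least $c$. Hence $|y|$ decays exponentially as $W$ decreases, and $\eps^{-1}\int|y|\,|dW|=O(\delta)$.

Along the fast fibre, \eqref{eq:graph} is a regular perturbation problem. The orbit reaches the point $v_\delta$ at distance $\delta$ from $\bar v$ at the height $w+\eps j_\delta+O(\eps^2)$, where
\[
j_\delta=\int_{v_{\rm in}}^{v_\delta}\frac FP(v,w)\,dv .
\]
Let $W_0$ be the height at which the reference orbit meets the terminal line, $v=\vres$ or $v=\vs$. Integrating~\eqref{eq:tube} gives, for fixed $\delta$,
\[
\log|y(W_0)|+\frac1\eps\int_{W_0}^w\lambda_\eps=\log\delta-\lambda(w)j_\delta+O(\delta)+o(1).
\]
The left-hand side does not depend on $\delta$. The function $F/P$ has residue $1/\lambda(w)$ at $\bar v$, so $\log\delta-\lambda(w)j_\delta$ has a limit $\beta(v_{\rm in},w)$ as $\delta\to0$, continuous in $w$. Letting first $\eps$ and then $\delta$ tend to zero, we obtain
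\begin{equation}\label{eq:beta}
\log|y(W_0)|=-\frac1\eps\int_{W_0}^w\lambda_\eps+\beta(v_{\rm in},w)+o(1).
\end{equation}
On the repelling side, $\beta(\vthr,w)-\beta(\vres,w)=\lambda_+(w)D(w)$ by the definition of the principal value.

Next we bound derivatives. Fix $\delta$ and start at the height $w+\eps\tau$, with $\tau$ bounded. In the variables $(v,(W-w)/\eps)$, the passage to the height $w-\eps L$ is regular for any large fixed $L$. So the value $\ell$ of $\log|y|$ at that height has bounded $\tau$-derivatives of every order. Below that height we use~\eqref{eq:tube}. Every derivative of $yq_\eps$ with respect to $\log|y|$ is $O(|y|)$, and $\eps^{-1}\int|y|\,|dW|$ is bounded. By the variational equations and Gronwall's inequality, $\log|y(W_0)|$ has bounded derivatives in $\ell$, hence in $\tau$.

It remains to convert $y(W_0)$ into a vertical offset. Magnify both coordinates by $1/\eps$ around the point where the reference orbit meets the terminal line. The vector field becomes $(P/\eps,F)$. Near the origin it has bounded derivatives, and both components are bounded away from zero by Proposition~\ref{pr:ref}. The vertical offset is therefore $y\chi_\eps(y/\eps)$, with $y=y(W_0)$, where $\chi_\eps$ has bounded derivatives and $c\le|\chi_\eps(0)|\le K$. The same $\chi_\eps$ serves for $X_+$ and $X_-$.

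Since $y$ is exponentially small, \eqref{eq:beta} now gives~\eqref{eq:XY1} and uniform convergence in~\eqref{eq:XY2}. The derivative bounds and the Arzel\`a--Ascoli theorem give convergence of all derivatives.
\end{proof}

\subsubsection{The longest canards}

Proposition~\ref{pr:XY} does not cover canards that come close to $(\vmax,\wmax)$. To treat them, use (H3) to fix heights $\wres<w^\circ<w_*<w^\flat<w^\sharp<\wmax$ with
\begin{equation}\label{eq:levels}
\cE(w^\circ)<\cC(\wres),\qquad \cE(w^\flat)>\cC(\wmax).
\end{equation}

\begin{proposition}\label{pr:long}
For small $\eps$ and $0\ne x\in[-X_-(w^\sharp),X_+(w^\sharp)]$, we have $xH'(x)<0$, $H(x)\ge w^\sharp$ and
\[
|H'(x)|\ge\exp\big((\cE(w^\flat)+o(1))/\eps\big).
\]
For each fixed $\eps$, the function $1/|H'|$ has bounded variation on this set.
\end{proposition}

\begin{proof}
The sign of $H'$ follows from~\eqref{eq:Liou}, and it implies $H\ge w^\sharp$. The orbit lies between the two orbits with $x=\pm X_\pm(w^\sharp)$. Hence it is exponentially close to $\Gamma_+$ up to the height $w^\flat$. This part contributes $(\cE(w^\flat)+o(1))/\eps$ to the integral in~\eqref{eq:Liou}. The remaining part contributes a positive amount, because $v\ge\vres$. Since $P_{\rm start}\ge c\eps$ and $|P_{\rm end}|\le K$, the lower bound follows.

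For the last claim, only the limits $x\to0^\pm$ matter. Consider first the grazing case. If the reset is ignored, $\Gamma_+$ continues past the grazing point and crosses $v=\vres$ transversally. So $H|_{x>0}$ extends to a local diffeomorphism at $0$. The inverse of $H|_{x<0}$ is the backward transition map from the threshold to the reset line, which is smooth up to and including $w=\wmax$. Thus, for $x<0$, the function $1/|H'|$ is a smooth function of the monotone quantity $H$.

In the saddle case, the two unstable separatrices cross $v=\vres$ and $v=\vthr$ transversally, by the argument of Proposition~\ref{pr:ref}(iii). Each branch of $H$ is then the Dulac map of a hyperbolic saddle of a $C^\infty$ planar vector field. Such a map has the form
\[
H(0^\pm)+|x|^r\big(h_\pm+\phi_\pm(x)\big),\qquad h_\pm\ne0,\qquad x^j\phi_\pm^{(j)}(x)\to0\ \text{ for all } j\ge0,
\]
where $r$ is the modulus of the ratio of the stable to the unstable eigenvalue (Mourtada's form, see~\cite[Ch.~5]{Rou}). The trace at the saddle is positive, so $r<1$. Hence $1/|H'|$ is bounded and monotone near $0^+$ and near $0^-$.
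\end{proof}

\subsubsection{The burst}

Consider the orbit that crosses $v=\vs$ from left to right at height $z$ above $\Gamma_-$. Let $\wc+\Psi(z,k)$ be its height just after its $N$th reset, so that $\Psi(0,k_N)=0$. Although $N$ may tend to infinity, $\Psi$ is almost linear on exponentially small sets.

\begin{proposition}\label{pr:burst}
Fix $c_0>0$. For small $\eps$, the function $\Psi$ is defined and smooth on $\{|z|,|k-k_N|\le\ee^{-c_0/\eps}\}$, and the $N$ resets belong to a single burst. The numbers $\psi_1=\partial_z\Psi(0,k_N)$ and $\psi_2=\partial_k\Psi(0,k_N)$ satisfy
\[
\eps\log\psi_1\to-\cC(\ws),\qquad 1\le\psi_2\le\eps^{-K}.
\]
Each partial derivative of positive order of $\log\partial_z\Psi$ and $\log\partial_k\Psi$ is bounded by a power of $1/\eps$. In particular, $\partial_z\Psi=\psi_1(1+o(1))$ and $\partial_k\Psi=\psi_2(1+o(1))$ uniformly.
\end{proposition}

\begin{proof}
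For $(z,k)=(0,k_N)$, the path consists of an arc of $\Gamma_-$ and $N-1$ spikes, all of which solve~\eqref{eq:graph}. By~\eqref{eq:step}, $N\le K/\eps$. On the first arc, $\partial_W\Theta\le0$ for $v\le v_0/2$, and $\partial_W\Theta=O(\eps)$ afterwards. On the spike that starts at $w_j$, we have $W\le w_{j+1}\le\wc-c\eps(N-j-1)$. With Proposition~\ref{pr:ref}(i), this gives
\[
P\ge c\,(v-\vres)+c\eps(N-j),\qquad\text{hence}\qquad \int_{\vres}^{\vthr}|\partial_W\Theta|\,dv\le\frac{K}{N-j}.
\]
The sum over $j$ is $O(\log(1/\eps))$. Therefore the variational factor $\exp\int\partial_W\Theta\,dv$ is at most $\eps^{-K}$ on every portion of the path.

Along the path $P\ge c\eps$. In a tube of vertical width $\eps^5$ around it we thus have $|\partial_W^i\Theta|\le K_i\eps^{-i}$. The total $v$-length of the path is $O(1/\eps)$, so integrals of $\partial_W\Theta$ vary by $O(\eps^2)$ within the tube. While a perturbed orbit stays in the tube, its deviation is consequently at most $2\eps^{-K}(|z|+N|k-k_N|)$. This is exponentially small, so the orbit never leaves the tube.

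Repeated differentiation of~\eqref{eq:graph} and variation of constants now bound each partial derivative of $W$ with respect to $(z,k)$ by a power of $1/\eps$. The same follows for the derivatives of $\log\partial_z\Psi=\int\partial_W\Theta\,dv$. It also follows for those of $\log\partial_k\Psi$, because $\partial_k\Psi$ equals $1$ plus a sum of $N-1$ positive variational factors.

Finally, apply~\eqref{eq:Liou} to the arc $\vs\le v\le v_0/2$, on which $\eps\,dt=dZ/\varphi$. We obtain
\[
\eps\log\psi_1=\int_{\vs}^{v_0/2}\frac{f'(v)-\eps\alpha}{\varphi(v)}\,dZ(v)+O\big(\eps\log(1/\eps)\big).
\]
The monotone functions $Z(v)$ converge uniformly to $f(\min(v,0))$. The function $f'/\varphi$ is bounded, and continuous except possibly at $0$. So the integral tends to $\int_{\vs}^0(f')^2/\varphi\,dv=-\cC(\ws)$.
\end{proof}

\subsection{The rescaled return map}

Let $\Sigma=[-X_-(w^\circ),X_+(w^\circ)]$, identified with a segment of the reset line through $w=\wc+x$. Suppose that the $N$th reset of a burst lands at $x\in\Sigma\setminus\{0\}$. The burst has $N$ spikes if $x>0$ and $N+1$ spikes if $x<0$. For $k$ exponentially close to $k_N$, the $N$th reset of the next burst lands at
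\begin{equation}\label{eq:Pi}
\Pi_k(x)=\Psi\big(Y(H_k(x)),k\big),\qquad H_k(x)=\begin{cases}H(x),&x>0,\\ H(x)+k,&x<0.\end{cases}
\end{equation}

\begin{theorem}[Normal form]\label{th:nf}
Assume (H1)--(H3) and~\eqref{eq:seq}. There are scales $\sigma,\omega>0$, with $\eps\log\sigma$ and $\eps\log\omega$ tending to $-\cE(w_*)$, that have the following property. Fix $M>0$ and put
\[
k=k_N-a\omega,\quad |a|\le M,\qquad T_a(\xi)=\sigma^{-1}\Pi_k(\sigma\xi).
\]
\begin{enumerate}[label=(\alph*)]
\item For small $\eps$, $\Pi_k$ maps $\Sigma\setminus\{0\}$ into $\Sigma$. Every orbit starting at $(\vres,w)$ with $w\le f(\vthr)$ visits $\Sigma$, and so does every periodic orbit with resets.
\item $T_a(\xi)$ converges to the map $Q_a(\xi)$ of~\eqref{eq:Q}, with all derivatives in $(\xi,a)$, on compact subsets of $\{\xi\ne0\}$.
\end{enumerate}
If $\kappa<\infty$, the following also hold, uniformly in $a$.
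\begin{enumerate}[label=(\alph*),start=3]
\item $T_a\to Q_a$ uniformly on bounded subsets of $\mathbb R\setminus\{0\}$. For small $\eps$, we have $\xi T_a'(\xi)>0$, and $1/|T_a'|$ has bounded variation.
\item There is $L$ such that $|T_a(\xi)|\le|\xi|/2$ for $|\xi|\ge L$ and small $\eps$. For every $R$ there is $\eta>0$ such that $|T_a'(\xi)|\ge R$ for $0<|\xi|\le\eta$ and small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{pr:XY} and~\ref{pr:burst}, $\eps\log(X_+/(\psi_1Y))\to\cC-\cE$. This limit changes sign at $w_*$, so we can choose $w_\eps\to w_*$ with $X_+(w_\eps)=\psi_1Y(w_\eps)$. Let $\sigma$ be this common value, and let $\omega=\sigma/\psi_2$.

(a) Consider an orbit through $(\vres,w)$ with $\wres\le w\le\bar w-1$. By~\eqref{eq:PZ}, it moves left to $v=u$ while $Z$ increases. So it arrives there at a height between $\wres-O(\eps)$ and $\bar w-1+O(\eps)$. By Propositions~\ref{pr:XY} and~\ref{pr:burst}, its $N$th reset satisfies
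\[
|x|\le\exp\big(-(\cC(\wres)+o(1))/\eps\big)+2M\sigma .
\]
This reset lies in $\Sigma$, by~\eqref{eq:levels} and because $\cE(w_*)=\cC(w_*)>\cC(\wres)$.

An orbit reset below $\wc$ gains at least $k$ per spike until it is reset at or above $\wc$. By Proposition~\ref{pr:ref}(iii), every orbit starting on the reset line at a height at most $\bar w-1$ therefore either lands at $x=0$ or passes through a point of the kind just considered. An orbit starting higher runs outside the orbit of $(\vres,\bar w-1)$. It can meet the threshold only below that orbit, so its next reset is covered by the previous case. This proves (a).

(b) Put $g(\xi)=Y(H_k(\sigma\xi))/Y(w_\eps)$, so that
\[
T_a(\xi)=\sigma^{-1}\Psi\big(g(\xi)\,\sigma/\psi_1,\;k_N-a\sigma/\psi_2\big).
\]
Both $\sigma/\psi_1=Y(w_\eps)$ and $\sigma/\psi_2$ are exponentially small. By Proposition~\ref{pr:burst}, the right-hand side, as a function of $(g,a)$, tends to $g-a$ with all derivatives.

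Write $H(\sigma\xi)=w_\eps+\eps\tau$, and let $\lambda_\pm$ and $D$ be evaluated at $w_*$. For $\xi>0$, Proposition~\ref{pr:XY} gives
\[
\xi\to\ee^{-\lambda_+\tau},\qquad g\to\ee^{-\lambda_-\tau},
\]
so $g\to\xi^\gamma$. For $\xi<0$ and $\kappa<\infty$, it gives
\[
|\xi|\to\ee^{-\lambda_+(\tau-D)},\qquad g\to\ee^{-\lambda_-(\tau+\kappa)},
\]
so $g\to\rho|\xi|^\gamma$. All derivatives converge, since $k/\eps$ depends on $a$ only through the negligible term $a\omega/\eps$. If $\xi<0$ and $\kappa=\infty$, then~\eqref{eq:XY2} shows that $\log g\le K-ck/\eps$ and that $\log g$ has bounded derivatives. So $g\to0$ with all derivatives.

(c), (d) On all of $\sigma^{-1}\Sigma\setminus\{0\}$, Proposition~\ref{pr:burst} gives
\[
T_a=-a+o(1)+(1+o(1))\,g,\qquad T_a'=(1+o(1))\,g' .
\]
Since $\kappa<\infty$, we have $k\to0$. Where $H\in[w^\circ,w^\sharp]$, \eqref{eq:XY2} and (H3) yield
\[
\frac{d\log g}{d\log|\xi|}=\frac{\lambda_-(H)}{\lambda_+(H)}+o(1)\in[\gamma_1,\gamma_2]
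\]
for some constants $0<\gamma_1<\gamma_2<1$. We also know that $g(1)\to1$ and $g(-1)\to\rho>0$. In this range we therefore have
\[
g\le K|\xi|^{\gamma_2}\ \text{ for }|\xi|\ge1,\qquad\quad g\le K|\xi|^{\gamma_1}\ \text{ and }\ |g'|\ge c|\xi|^{\gamma_2-1}\ \text{ for }|\xi|\le1 .
\]
Where $H\ge w^\sharp$, both $\xi$ and $g$ are exponentially small. There, Propositions~\ref{pr:ref}(iii), \ref{pr:XY}, \ref{pr:long} and~\ref{pr:burst}, together with~\eqref{eq:levels}, give
\[
|g'|=\psi_1|Y'(H_k)|\,|H'|\ge\exp\big((\cE(w^\flat)-\cC(\wmax)+o(1))/\eps\big)\to\infty .
\]
These bounds prove (d) and the uniform convergence in (c). Finally, each branch of $\Pi_k$ is $H$ followed by a smooth decreasing diffeomorphism. So the rest of (c) follows from~\eqref{eq:Liou} and Proposition~\ref{pr:long}.
\end{proof}

%---------------------------------------------------------------
\section{Transition from $N$-reset to $(N+1)$-reset cycles}
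\label{sec:dyn}
%---------------------------------------------------------------

\subsection{Stability of the canard cycles}

Positive fixed points of $T_a$ are $N$-reset cycles, and negative ones are $(N+1)$-reset cycles. If $\kappa<\infty$, then $N\to\infty$. By Theorem~\ref{th:nf}(a), every cycle with $N$ or $N+1$ resets that avoids the maximal canard is then such a fixed point. Set
\begin{equation}\label{eq:asnpd}
a_{\sn}=(1-\gamma)\gamma^{\gamma/(1-\gamma)},\qquad a_{\pd}=(1+\gamma)\gamma^{\gamma/(1-\gamma)}\rho^{1/(1-\gamma)},
\end{equation}
and fix $M>\max(a_{\sn},a_{\pd})$. Note that $a_{\pd}-a_{\sn}$ has the sign of $\rho-\rho_*$.

\begin{theorem}[Stability]\label{th:stab}
Assume (H1)--(H3) and~\eqref{eq:seq}, and let $\eps$ be small and $|a|\le M$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, there are numbers $a^\eps_{\sn}\to a_{\sn}$ and $a^\eps_{\pd}\to a_{\pd}$ with the following properties. A stable $N$-reset cycle exists exactly for $a<a^\eps_{\sn}$; it is unique and ends in a saddle-node bifurcation. A stable $(N+1)$-reset cycle exists exactly for $a>a^\eps_{\pd}$; it is unique and loses stability in a subcritical period doubling. Both bifurcating cycles leave the repelling branch at height $w_*+o(1)$.
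\item If $\rho<\rho_*$, which includes the case $\kappa=\infty$, then stable $N$- and $(N+1)$-reset cycles coexist for all $a$ in any given compact subset of $(a_{\pd},a_{\sn})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $L$ large and $\eta$ small as in Theorem~\ref{th:nf}(d), with $R=2$. Stable fixed points satisfy $\eta<|\xi|<L$, where Theorem~\ref{th:nf}(b) applies.

On $[\eta,L]$, the map $T_a$ is strictly concave and $\partial_aT_a\to-1$. The maximum of $Q_a(\xi)-\xi$ equals $a_{\sn}-a$ and is attained at $\xi=\gamma^{1/(1-\gamma)}$. So the maximum of $T_a(\xi)-\xi$ is strictly decreasing in $a$ and vanishes at a single value $a^\eps_{\sn}\to a_{\sn}$. This proves the claims on $N$-reset cycles. Since $T_a'>1$ on $(0,\eta]$, it also shows that
\begin{equation}\label{eq:below}
T_a(\xi)<\xi\quad\text{for all }\xi>0,\qquad\text{if } a>a^\eps_{\sn}.
\end{equation}

The left branch is decreasing, so it has at most one fixed point $p_a$. This point exists and lies in $[-L,-\eta]$ for $a$ in an interval ending at $M$. For $Q_a$, the modulus $\gamma\rho|p_a|^{\gamma-1}$ of the multiplier has a negative $a$-derivative and equals $1$ at $a=a_{\pd}$. By Theorem~\ref{th:nf}(b), the modulus of the multiplier of $T_a$ is strictly decreasing too, and it equals $1$ at some $a^\eps_{\pd}\to a_{\pd}$. The Schwarzian derivative of $Q_a$ is $(1-\gamma^2)/(2\xi^2)>0$, so the period doubling is subcritical. Lastly, $H(\sigma\xi)=w_\eps+O(\eps)$ for $\eta\le|\xi|\le L$.

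(ii) For $a\in(a_{\pd},a_{\sn})$, the map $Q_a$ has a hyperbolic attracting fixed point on each side of $0$, also when $\rho=0$. Both persist by Theorem~\ref{th:nf}(b).
\end{proof}

\subsection{Expansion in the limit map}

Inside the gap, $|Q_a'|$ can be smaller than $1$ on both branches, and a neutral fixed point appears at each end of the gap. Expansion must therefore be measured over whole excursions. For $a>0$, the substitution $\xi=ay$ turns $Q_a$ into
\[
Q(y)=\begin{cases}Ay^\gamma-1,&y>0,\\ B|y|^\gamma-1,&y<0,\end{cases}\qquad A=a^{\gamma-1},\quad B=\rho A .
\]
The conditions $a\ge a_{\sn}$ and $a\le a_{\pd}$ become, respectively,
\[
A\le A_0:=\gamma^{-\gamma}(1-\gamma)^{\gamma-1},\qquad B\ge B_0:=\gamma^{-\gamma}(1+\gamma)^{\gamma-1}.
\]
We have $B_0>1$, since $\gamma^\gamma(1+\gamma)^{1-\gamma}<\gamma^2+(1-\gamma^2)$ by the weighted inequality of arithmetic and geometric means. Put
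\[
m=1/\gamma,\qquad t=\frac1{m+1},\qquad q=A^{-m},\qquad y_*=(\gamma A)^{1/(1-\gamma)},\qquad d(y)=q(1+y)^m-y .
\]
Thus $Q'(y_*)=1$, and $y+d(y)$ is the positive preimage of $y$. Let $p\in(-1,0)$ be the negative fixed point, let $\hat p=q(1+p)^m$ be its positive preimage, and let $U=[p,\hat p]$.

\begin{proposition}\label{pr:limit}
Let $B_0\le B\le A$. For $y_0\in U\setminus\{0\}$, put $s=-Q(y_0)\in(0,1)$ and $y_2=Q^2(y_0)$.
\begin{enumerate}[label=(\alph*)]
\item $|(Q^2)'(y_0)|\ge(B/B_0)^{m+1}$. If $B<A$, then $|(Q^2)'(y_0)|>1$ unless $B=B_0$ and $y_0=p$.
\item If $\gamma\ge1/2$, then $y_*\ge A-1$.
\item If $\gamma<1/2$ and $A\le A_0$, then $d\ge q/\ee$ on $U$. If moreover $y_2\ge y_*$, then
\[
|(Q^2)'(y_0)|\;\min_U d\ \ge\ \frac{27}{16\sqrt{\ee}}\;d(y_2),\qquad\text{where}\quad\frac{27}{16\sqrt{\ee}}>1.02 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $|Q'(y_0)|=\gamma(1-s)/|y_0|$ and $|Q'(-s)|=\gamma Bs^{\gamma-1}$. For $y_0<0$ this gives
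\[
|(Q^2)'(y_0)|=G(s):=\gamma^2B^{m+1}\big(s^\gamma(1-s)\big)^{1-m},
\]
and for $y_0>0$ it gives $(A/B)^mG(s)$. The function $G$ has a strict minimum at $s=t$. For $B=B_0$ we have $p=-t$ and $Q'(p)=-1$, so $G(t)=1$. Hence $G(t)=(B/B_0)^{m+1}$ in general, and (a) follows.

(b) By the weighted inequality of the means,
\[
A=\gamma\cdot\frac1\gamma+(1-\gamma)\frac{A-1}{1-\gamma}\ge A_0(A-1)^{1-\gamma}.
\]
Therefore $Q'(A-1)\ge\gamma A_0=(\gamma/(1-\gamma))^{1-\gamma}\ge1$.

(c) From $B_0\le A\le A_0$ we get
\[
\ee^{-1}\le(1-1/m)^{m-1}\le mq\le(1+1/m)^{m-1}\le\ee .
\]
Let $y\in U$ and $r=m|y|$. If $y\le0$, Bernoulli's inequality gives
\[
d(y)/q\ge\max(1-r,0)+r/\ee\ge1/\ee .
\]
If $y\ge0$, then $y\le\hat p\le q$, so
\[
d(y)/q\ge1+r-\min(1,\ee r)=\max\big(r,\,1-(\ee-1)r\big)\ge1/\ee .
\]

Now let $y_2\ge y_*$. Since $y_*^{1-\gamma}=\gamma A\ge\gamma B_0=t^{1-\gamma}$, we have $y_2\ge t$. Also $1+y_2=Bs^\gamma$ and $qB^m\le1$. The condition $A\le A_0$ implies $d\ge0$. Thus
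\[
0\le d(y_2)=qB^ms-y_2\le qB^m(s-t),\qquad G(s)=\frac{B^m(1+y_2)}{m^2\,s\,(1-s)^{m-1}} .
\]
Using $s(s-t)\le(s-t/2)^2$ and maximising over $s\in[t/2,1]$, we obtain
\[
\frac{d(y_2)}{q\,G(s)}\le m^2\Big(s-\frac t2\Big)^2(1-s)^{m-1}\le\Big(1-\frac t2\Big)^{m+1}\cdot\frac{4m^2(m-1)^{m-1}}{(m+1)^{m+1}} .
\]
The first factor on the right is at most $\ee^{-1/2}$. The second equals $16/27$ at $m=2$, and its logarithmic derivative is $\frac2m-\log\frac{m+1}{m-1}<0$. Since $m>2$, we conclude that $d(y_2)\le\frac{16}{27}\ee^{-1/2}q\,G(s)$. Together with $\min_Ud\ge q/\ee$, this proves (c).
\end{proof}

\subsection{Robust chaos throughout the gap}

Let $k_{\sn}=k_N-a^\eps_{\sn}\omega$ and $k_{\pd}=k_N-a^\eps_{\pd}\omega$ be the two bifurcation values of Theorem~\ref{th:stab}.

\begin{theorem}[Robust chaos]\label{th:chaos}
Assume (H1)--(H3), and let $\mathcal K$ be a compact subset of $\{\kappa>0:\rho_*<\rho(\kappa)<1\}$. There is $\eps_0>0$ such that, for all $\eps<\eps_0$ and all $N$ with $k_N/\eps\in\mathcal K$,
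\[
0<k_{\sn}-k_{\pd}=\exp\big(-(\cE(w_*)+o(1))/\eps\big),
\]
and the following hold for every $k\in(k_{\pd},k_{\sn})$.
\begin{enumerate}[label=(\roman*)]
\item There is an invariant interval $J\subset\Sigma$ that every orbit of $\Pi_k$ avoiding $0$ eventually enters. There are $c_k>0$ and $\Lambda_k>1$ such that $|(\Pi_k^n)'|\ge c_k\Lambda_k^n$ on $J$, for all $n$, wherever $\Pi_k^n$ is defined.
\item The map $\Pi_k$ has a unique absolutely continuous invariant probability measure $\mu$, which is ergodic. For Lebesgue almost every initial point $(\vres,w)$ with $w\le f(\vthr)$, the successive bursts are asymptotically distributed according to $\mu$.
\item Under $\mu$, the numbers of spikes in successive bursts form an ergodic stationary process with values in $\{N,N+1\}$ and with positive entropy.
\end{enumerate}
In particular, for no $k$ in the gap does the system have an attracting periodic orbit with resets.
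\end{theorem}

\begin{proof}
By compactness, it suffices to prove the statements for the late terms of a sequence~\eqref{eq:seq} with $\kappa\in\mathcal K$, along which $a\in(a^\eps_{\sn},a^\eps_{\pd})$ converges to some $a_0\in[a_{\sn},a_{\pd}]$. The width of the gap follows from Theorems~\ref{th:nf} and~\ref{th:stab}.

Let $T$ be the map $T_a$ in the variable $y=\xi/a_0$. It converges, in the sense of Theorem~\ref{th:nf}, to a map $Q$ with $B_0\le B<A\le A_0$. Its negative fixed point $p_T$ satisfies $|T'(p_T)|>1$, and $T(y)<y$ for $y>0$ by~\eqref{eq:below}.

Since $T>-2$ and $T(-2)>0$, the interval $J=[-2,T(-2)]$ is invariant and absorbs all orbits. Let $\hat p_T$ be the positive preimage of $p_T$, and let $U_T=[p_T,\hat p_T]$. A point to the left of $U_T$ is mapped to the right of $p_T$. A point to the right of $U_T$ decreases under iteration until it falls into $U_T$. For each fixed $T$, the time needed to go from $J$ to $U_T$ is therefore bounded.

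Take $y_0\in U_T\setminus\{0\}$ and write $y_j=T^j(y_0)$. Then $y_1\le p_T\le y_2$. Let $n\ge2$ be minimal with $y_n\in U_T$. We show that $|(T^n)'(y_0)|$ exceeds a constant greater than $1$, which may depend on $T$ but not on $y_0$. Since $n$ is bounded and $\inf_J|T'|>0$, this proves~(i).

\emph{Step 1: the first two iterates.} We claim that $\inf_{U_T\setminus\{0\}}|(T^2)'|>1$. On a small fixed neighbourhood of $0$ this follows from Theorem~\ref{th:nf}(d), because $|T'|\ge c$ on $[-2,p_T]$. Elsewhere it follows from Theorem~\ref{th:nf}(b) and Proposition~\ref{pr:limit}(a), except near $p$ when $B=B_0$.

In that case, $\nu=|T'(p_T)|$ is greater than $1$ and tends to $1$. We have
\[
(T^2)'(p_T)=\nu^2,\qquad (T^2)''(p_T)=\nu(\nu-1)\,T''(p_T).
\]
Since $Q'(p)=-1$, the number $(Q^2)'''(p)$ is twice the Schwarzian derivative of $Q$ at $p$, which is positive. So $(T^2)'''\ge2c$ on a fixed neighbourhood of $p$. There, Taylor's formula gives, for small $\eps$,
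\[
(T^2)'(y)\ge\nu^2-K(\nu-1)|y-p_T|+c(y-p_T)^2\ge\nu^2-\frac{K^2}{4c}(\nu-1)^2>1 .
\]

\emph{Step 2: the descent along the right branch.} For small $\eps$, the map $T$ is strictly concave on any given compact subset of $(0,\infty)$, and $T'=1$ at a point $y_*^T\to y_*$. If $y_2\le y_*^T$, then $T'(y_j)\ge1$ for $2\le j<n$, and Step~1 suffices. This is always the case when $\gamma\ge1/2$, since then
\[
y_2\le B-1+o(1)\qquad\text{and}\qquad B-1<A-1\le y_* .
\]

Let now $\gamma<1/2$ and $y_2>y_*^T$. Define $d_T(y)>0$ by requiring that $y+d_T(y)$ be the positive preimage of $y$ under $T$. For $2\le j<n$, concavity on $[y_j,y_j+d_T(y_j)]$ gives
\[
T'(y_j)\ge\frac{y_j-y_{j+1}}{d_T(y_j)}=\frac{d_T(y_{j+1})}{d_T(y_j)} .
\]
The product telescopes, however large $n$ is:
\begin{equation}\label{eq:tele}
|(T^n)'(y_0)|\ge|(T^2)'(y_0)|\,\frac{d_T(y_n)}{d_T(y_2)} .
\end{equation}
We claim that the right-hand side is at least $1.01$ for small $\eps$. Otherwise, take a subsequence of counterexamples along which $y_0$, $y_2$ and $y_n$ converge. Then $d_T(y_2)$ is bounded, and $\liminf d_T(y_n)\ge q/\ee$. By Theorem~\ref{th:nf}(d), the limit of $y_0$ is not $0$. In the limit we obtain $y_2\ge y_*$ and
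\[
0<|(Q^2)'(y_0)|\min_Ud\le1.01\,d(y_2),
\]
which contradicts Proposition~\ref{pr:limit}(c). This proves (i).

\emph{Step 3: statistics.} We use the following classical result~\cite{HK,Ry}. Suppose that a map $T$ of a compact interval has finitely many monotone $C^1$ branches, that $1/|T'|$ has bounded variation, and that $\inf|(T^n)'|>1$ for some $n$. Then $T$ has finitely many ergodic absolutely continuous invariant probability measures, their densities have bounded variation, and their basins cover the interval up to a null set. This applies to $T|_J$, by (i) and Theorem~\ref{th:nf}(c).

Uniqueness follows as in~\cite{LY}. Each density is positive almost everywhere on some interval, and hence on all its images. By (i), these images grow until one of them contains $0$ in its interior. So no two of the measures are mutually singular, and there is only one.

By~\eqref{eq:Liou}, the transition maps that bring an initial point to $\Sigma$ are local diffeomorphisms except at isolated points. Preimages of null sets are thus null, and (ii) follows from Theorem~\ref{th:nf}(a).

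The points of $J$ with $n$ prescribed spike counts form an interval of length at most $|J|/(c_k\Lambda_k^n)$. The density of $\mu$ is bounded, so the entropy of the process is at least $\log\Lambda_k$. This proves (iii). Finally, an attracting cycle would have a basin of positive measure in $\Sigma$, whereas almost every point of $\Sigma$ is in the basin of $\mu$.
\end{proof}

\begin{remark}
For the limit map itself, with $a_{\sn}<a<a_{\pd}$, Steps 1 and 2 also work when $\rho=1$. This proves that the maps $x\mapsto a-|x|^\gamma$, $0<\gamma<1$, have no periodic window between their tangent and period-doubling bifurcations, as observed numerically in~\cite{CA}.
\end{remark}

When $\rho<\rho_*$ there is no gap, but a chaotic attractor may still be present.

\begin{proposition}\label{pr:coex}
Assume (H1)--(H3) and~\eqref{eq:seq}, with $\gamma\ge1/2$ and $(B_0-1)^\gamma<\rho<\rho_*$. There is $\eta>0$ such that, for small $\eps$ and all $a\in(a^\eps_{\pd}-\eta,a^\eps_{\pd})$, the stable $N$-reset cycle coexists with an invariant interval on which $T_a$ has a uniformly expanding iterate and a unique absolutely continuous invariant probability measure.
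\end{proposition}

\begin{proof}
It suffices to consider sequences with $a<a^\eps_{\pd}$ and $a\to a_{\pd}$. The stable cycle exists because $a_{\pd}<a_{\sn}$. The limit map has $B=B_0<A$. By Proposition~\ref{pr:limit}(b), $Q'>1$ on $(0,B-1]$, and the assumption on $\rho$ says that $Q(B-1)<B-1$. Hence, for a small fixed $\zeta>0$, the interval $[-1-\zeta,T(-1-\zeta)]$ is invariant, with $T'>1$ and $T(y)<y$ on its positive part. Steps 1 and 3 above apply to this interval, and Step 2 involves no factor smaller than $1$.
\end{proof}

%---------------------------------------------------------------
\section{AIF models with different voltage dynamics}
\label{sec:ex}
%---------------------------------------------------------------

\subsection{The piecewise-linear model}

Let $f(v)=|v|$ and $F=v-b$, as in~\cite[Section~5]{DKR}. Then $\lambda_\pm(w)=1/(w\mp b)$, and
\[
\cE(w)=\log\frac{w-b}{\vres-b},\qquad\cC(w)=\log\frac{w+b}{b}.
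\]
For $0<\vres<\vthr$, hypotheses (H1)--(H3) hold exactly when
\[
\frac{\vres\vthr}{2\vthr-\vres}<b<\vres .
\]
We are in the grazing case, and Definition~\ref{def:inv} gives
\[
\gamma=\frac{\vres}{b}-1,\qquad w_*=\frac{b\,\vres}{2b-\vres},\qquad
\rho(\kappa)=\Big(\frac{w_*-\vres}{\vthr-w_*}\Big)^{\gamma}\exp\Big(-\frac{\kappa+\vthr-\vres}{w_*+b}\Big).
\]

Take the values $\vres=0.2$ and $\vthr=1$ used in~\cite{DKR}, together with $b=4/35$. Then
\[
\gamma=\tfrac34,\qquad w_*=\tfrac45,\qquad \cE(w_*)=\log8,\qquad \rho_*=7^{-1/4},\qquad\rho(\kappa)=3^{3/4}\,\ee^{-7/8-35\kappa/32}<1 .
\]
The equality $\rho=\rho_*$ holds at $\kappa_*=(8\log189-28)/35\approx0.398$. For small $\eps$, every transition with $k_N/\eps$ in a given compact subinterval of $(0,\kappa_*)$ therefore has a gap of width $8^{-(1+o(1))/\eps}$ that is entirely chaotic. By Proposition~\ref{pr:count}, the number of these transitions is of order $1/\eps$. For $\kappa>\kappa_*$, including $\kappa=\infty$, the two stable cycles coexist. Proposition~\ref{pr:coex} applies for $\kappa_*<\kappa\le1.69$.

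\subsection{The quadratic and exponential models}

Let $f(v)=v^2$ or $f(v)=\ee^v-1-v$. In both cases $f''$ is nondecreasing. Since $\frac{d}{dw}f'(v_\pm(w))^2=2f''(v_\pm(w))$, we have $|f'(v_-)|\le f'(v_+)$, and hence $v_++v_-\le0$. It follows that
\[
\varphi(v_+)+\varphi(v_-)=v_++v_--2b-2\alpha w<0 .
\]
Therefore (H2) implies $\lambda_-<\lambda_+$. In the saddle case, (H3) is thus a consequence of (H2), and Theorems~\ref{th:nf} and~\ref{th:stab} apply.

Theorem~\ref{th:chaos} applies on a nonempty interval of values of $\kappa$ exactly when $\rho(0)>\rho_*$. This can be arranged by the choice of threshold. Indeed, $w_*$ and $\gamma$ do not depend on $\vthr$, hypothesis (H3) persists for all $\vthr>v_+(w_*)$, and $D(w_*)\to-\infty$ as $\vthr$ decreases to $v_+(w_*)$. For the quadratic model, partial fractions give
\[
\rho(\kappa)=\ee^{-\lambda_-(w_*)\kappa}\;\frac{\sqrt{w_*}+\vres}{\sqrt{w_*}+\vthr}\;\Big(\frac{\sqrt{w_*}-\vres}{\vthr-\sqrt{w_*}}\Big)^{\gamma}.
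\]
Raising the threshold of this model far enough thus replaces the chaotic gap by bistability.

%---------------------------------------------------------------
\section{Comparison with smooth systems}
\label{sec:comp}
%---------------------------------------------------------------

In the regime without equilibria studied in~\cite{TB,RSTV1}, the dynamics is governed by a smooth unimodal map. Generic one-parameter families of smooth interval maps are never robustly chaotic~\cite{vS}, so periodic windows are to be expected there.

The maps $\Pi_k$ also have one decreasing and one increasing branch, but no critical point joins the two. They are separated by the maximal canard. In the grazing case, the limits $x\to0^+$ and $x\to0^-$ correspond to the two kinds of maximal canard identified in~\cite{DKR}. For $\kappa<\infty$, the jump between them disappears after rescaling, while the slopes on both sides remain large (Theorem~\ref{th:nf}(c),(d)). The discontinuity that disconnects the branches of cycles in~\cite{DKR} is thus what makes robust chaos possible.

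In a smooth square-wave burster, the canards with and without the extra spike belong to one continuous family~\cite{Ca}. We would expect a cusp map to appear there too, with its tip rounded off on a much smaller scale, so that very narrow periodic windows return. We have not proved this.

%---------------------------------------------------------------
\section{Conclusion and perspectives}
\label{sec:conc}
%---------------------------------------------------------------

Under (H1)--(H3), with small $\eps$ and a reset increment of order $\eps$, spike-adding in AIF models is governed by the cusp family~\eqref{eq:Q}. Its two invariants are computed from the singular limit, at the canard for which expansion and contraction balance. For $\rho<\rho_*$ the transition is bistable. For $\rho_*<\rho<1$ the neuron switches chaotically between $N$ and $N+1$ spikes at every parameter value between the two stable branches.

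Three questions remain open. The normal form is valid for $\rho\ge1$, but our proof of Theorem~\ref{th:chaos} uses $\rho<1$, and stable patterns mixing the two spike counts may occur for large $\rho$. If $\cE(\wmax)<\cC(\wmax)$, there is no balanced canard and a different rescaling is needed. Finally, for smooth square-wave bursters, one would like to know whether the proportion of chaotic parameters in the corresponding gap tends to one as $\eps\to0$.

\end{document}
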